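# ON NEWTON'S METHOD UNDER HYPOTHESES UP TO THE SECOND FRÉCHET DERIVATIVE: A CONVERSE OF THE MAJORANT PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard majorizing sequence for Newton's method is built from a bound $\ell$ on the second Fréchet derivative and a center bound $\omega$ on the first. Its limit locates the solution. Let $\ell$ and $\omega$ be nondecreasing and analytic, with $\omega$ reaching $1$ with positive slope. We prove that the limit, as a function of the first step, satisfies an algebraic differential equation if and only if $\omega'=\ell$ and $\omega$ itself satisfies such an equation. A closed form is therefore possible only for scalar Newton sequences. For the center-Lipschitz sequence of Argyros and Hilout, we show that the exact convergence threshold has no closed form either, and we weaken their explicit sufficient condition.

**MSC 2020.** 65J15, 47J25, 12H05, 37F10.

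**Keywords.** Newton's method, Banach space, semilocal convergence, majorizing sequence, center-Lipschitz conditions, differential transcendence, invariant curve.

## 1. INTRODUCTION

Let $F$ be a twice Fréchet differentiable operator from an open convex subset $\mathcal D$ of a Banach space into a Banach space. The equation
$$F(x)=0 \tag{1.1}$$
is commonly solved by Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0,\ x_0\in\mathcal D). \tag{1.2}$$
Throughout, $r>0$ and the functions $\ell,\omega$ satisfy:

**(H)** $\ell$ and $\omega$ are real analytic on a neighborhood of $[0,r]$ and nondecreasing on $[0,r]$. Moreover $\ell>0$ on $(0,r]$, $\omega(0)=0$, $\omega(r)=1$ and $\omega'(r)>0$.

Suppose that $\|F'(x_0)^{-1}F(x_0)\|\le\eta$ and that, for $x\in\mathcal D$ with $\|x-x_0\|\le r$,
$$\|F'(x_0)^{-1}F''(x)\|\le\ell(\|x-x_0\|),\qquad \|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\omega(\|x-x_0\|).$$
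The corresponding majorizing sequence is
$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{\int_{t_n}^{t_{n+1}}\ell(t)(t_{n+1}-t)\,dt}{1-\omega(t_{n+1})}. \tag{1.3}$$
Call $\eta>0$ *admissible* if $t_n<r$ for all $n$, and then put $t^\star(\eta)=\lim t_n$. If the closed ball $\overline U(x_0,t^\star)$ lies in $\mathcal D$, Taylor's formula and the Banach lemma give $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$, by the induction in [1, Theorem 3]. Hence $x_n$ converges to a solution $x^\star$ of (1.1), and $\|x_n-x^\star\|\le t^\star-t_n$.

Argyros and Hilout [1] compare two such sequences. Both have $\ell(t)=c+at$, which comes from a center-Lipschitz condition on $F''$. The first, due to Huang [12] and Gutiérrez [10], has $\omega(t)=ct+at^2/2$. It is Newton's sequence for a cubic, as in Kantorovich's majorant principle (see also [8]). Its limit is a root of that cubic, and $\eta$ is admissible exactly when
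$$3a^2\eta+3ac+c^3\le(c^2+2a)^{3/2}. \tag{1.4}$$
The second has $\omega(t)=bt$:
$$t_{n+2}=t_{n+1}+\frac{c+a\left(t_n+\frac13(t_{n+1}-t_n)\right)}{2(1-bt_{n+1})}\,(t_{n+1}-t_n)^2. \tag{1.5}$$
It can be finer, but [1] gives only an upper bound for its limit and only a sufficient condition for admissibility. Further estimates of this kind appear in [2], [3].

We ask whether this loss is unavoidable: *given the numerator in (1.3), which denominators lead to a closed form?*

An analytic function $y(x)$ is *differentially algebraic* (DA) if $P(x,y,\dots,y^{(n)})=0$ for some nonzero polynomial $P$. Algebraic, elementary, elliptic and hypergeometric functions are DA. The class is closed under arithmetic operations, composition, inversion, differentiation and integration [15]. We take "closed form" in this broad sense, and prove the following.

(a) Under (H), $t^\star(\eta)$ is DA if and only if $\omega'=\ell$ and $\omega$ is DA (Theorem 5).

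(b) If a dominant rational map of the plane has a critical curve with a two-sided orbit of distinct curves, then its DA invariant curves are algebraic (Theorem 8). We deduce that the largest admissible $\eta$ for (1.5) is not a DA function of $a$ when $b$ and $c+a/b$ are fixed (Theorem 9).

(c) The sequence (1.5) converges under an explicit condition weaker than that of [1, Lemma 1] (Proposition 10).

These statements concern the majorizing sequences. We do not claim that (1.2) fails when $\eta$ is not admissible.

The closest transcendence results that we know concern maps of one variable. Ritt [14] and Becker and Bergweiler [4] treat Poincaré and Böttcher functions. Di Vizio, Fernandes and Mishna [7] treat linear first-order iterative equations. When $\ell$ is constant and $\omega$ is linear, (1.3) reduces to one variable and (a) can be read off from [4]. In general, (1.3) is a nonlinear recurrence in two variables and need not be rational. We pass to a scaling limit at the threshold, which produces an oscillatory amplitude of the kind studied in [6], and prove that this amplitude is not DA. Result (b) is proved for equations of every order; its first-order case rests on the work of Favre and Pereira [9].

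## 2. THE LIMIT OF THE MAJORIZING SEQUENCE

Define
$$\kappa=\frac{2\omega'(r)}{\ell(r)},\qquad \beta=\frac{1+\sqrt{1+4\kappa}}2>1,\qquad \mu=2\beta,\qquad \bar\sigma=1-\frac1\beta,$$
and
$$s_n=t_{n+1}-t_n,\qquad u_n=r-t_n,\qquad \sigma_n=s_n/u_n.$$
Then (1.3) becomes
$$u_{n+1}=u_n(1-\sigma_n),\qquad \sigma_{n+1}=K(u_n,\sigma_n)\,q(\sigma_n),\qquad q(\sigma)=\frac{\sigma^2}{\kappa(1-\sigma)^2}, \tag{2.1}$$
where $K$ is holomorphic near $\{0\}\times[0,1]$ and $K(0,\sigma)=1$. We have $q(\bar\sigma)=\bar\sigma$ and $q'(\bar\sigma)=\mu$.

**Lemma 1.** *The admissible values form an interval $(0,\eta^\star]$. On $(0,\eta^\star)$, the function $t^\star$ is analytic and smaller than $r$. For $\eta=\eta^\star$, we have $(u_n,\sigma_n)\to(0,\bar\sigma)$.*

*Proof.* The expression
$$s_{n+1}=\frac{s_n^2\int_0^1\ell(t_n+vs_n)(1-v)\,dv}{1-\omega(t_n+s_n)}$$
is nondecreasing in $t_n$ and $s_n$. So, as long as the earlier terms are below $r$,
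$$\partial_\eta t_{n+1}\ge\partial_\eta t_n\ge1\qquad(n\ge1). \tag{2.2}$$
Small $\eta$ are admissible, since $s_{n+1}\le Cs_n^2$ while $t_{n+1}\le r/2$. The admissible set is therefore an interval. Let $\eta^\star$ be its supremum. If some $t_n(\eta^\star)$ were equal to $r$, then $t_{n+1}(\eta)\to\infty$ as $\eta\uparrow\eta^\star$, which is impossible. Thus $\eta^\star$ is admissible, and (2.2) gives $t^\star(\eta)<r$ for $\eta<\eta^\star$.

Suppose $t^\star(\eta_0)<r$. The bound $|s_{n+1}|\le C|s_n|^2$ holds for complex $t_n,t_{n+1}$ near $t^\star(\eta_0)$. Hence $t_n$ converges uniformly for complex $\eta$ near $\eta_0$, and nearby real $\eta$ are admissible. This proves analyticity, and also that $t^\star(\eta^\star)=r$.

At $\eta^\star$ we thus have $u_n\to0$ and $0<\sigma_n<1$. The ratio $q(\sigma)/\sigma$ increases and equals $1$ at $\bar\sigma$. Fix $\epsilon>0$. If $\sigma_n\ge\bar\sigma+\epsilon$ for a sufficiently large $n$, the later terms grow geometrically and exceed $1$. If $\sigma_n\le\bar\sigma-\epsilon$, they decay geometrically, and $\lim u_n>0$. Both are impossible. □

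The substitution $z=\kappa(1-\sigma)/\sigma$ conjugates $q$ to
$$p(z)=z^2-\kappa$$
and takes $\bar\sigma$ to the repelling fixed point $\beta$. We use two standard objects [13]. The *Poincaré function* $\Pi$ is the entire function with
$$\Pi(\mu w)=p(\Pi(w)),\qquad \Pi(0)=\beta,\qquad \Pi'(0)=1.$$
The *Green function* $g=\lim2^{-n}\log^+|p^{\circ n}|$ is continuous and subharmonic, and harmonic where it is positive. It is positive on $(\beta,\infty)$.

Since $g(\Pi(\mu w))=2g(\Pi(w))$, both $g\circ\Pi$ and $\Pi$ have order $\log2/\log\mu<1$. By the Denjoy–Carleman–Ahlfors theorem [11, Chapter 8], a continuous subharmonic function in the plane whose positivity set is disconnected has order at least $1$. So $W=\{g\circ\Pi>0\}$ is connected. On $W$, define the meromorphic function
$$\Xi(w)=\frac1{2\,\partial_w(g\circ\Pi)}=\lim_{n\to\infty}\frac{\Pi(\mu^nw)}{\beta^n\,\Pi'(\mu^nw)}.$$
Put also $U=(\Pi+\kappa)/\Pi'$ and $S=\kappa/(\Pi+\kappa)$. Direct calculation gives
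$$\Xi(\mu w)=\beta\,\Xi(w),\qquad U(\mu w)=\beta\,U(w)(1-S(w)). \tag{2.3}$$

**Lemma 2.** *There are $C_1,C_2,\epsilon>0$ such that the following hold when the sequence is evaluated at $\eta=\eta_k(w):=\eta^\star-C_1\mu^{-k}w$.*

*(i) On $|w|<\epsilon$, the functions $\beta^ku_k$ and $\sigma_k$ are holomorphic and bounded uniformly in $k$. They converge locally uniformly to $C_2U(w)$ and $S(w)$.*

*(ii) Each $w_0\in(0,\epsilon)$ is the center of a disc $\Delta$ on which, for fixed $n\ge0$,*
$$\beta^ku_{k+n}\to C_2\beta^{-n}U(\mu^nw),\qquad \sigma_{k+n}\to S(\mu^nw)$$
*uniformly as $k\to\infty$. On $\Delta$ we have $|\beta^ku_{k+n}|\le C$ and $|\sigma_{k+n}|\le C2^{-n}$ for all large $k$ and all $n\ge0$. Moreover, uniformly on $\Delta$,*
$$\beta^k\big(r-t^\star(\eta_k(w))\big)\to C_2\,\Xi(w). \tag{2.4}$$

*Proof.* The point $(0,\bar\sigma)$ is a saddle of (2.1) with eigenvalues $1/\beta$ and $\mu$. Its local stable manifold is an analytic graph $\sigma=H(u)$. In the original variables it reads $t_{n+1}=\Theta(t_n)$, with $\Theta'(r)=1/\beta$. Put
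$$v_n=\sigma_n-H(u_n)=\frac{t_{n+1}-\Theta(t_n)}{u_n}.$$
By Lemma 1 and (2.2), for large $n$,
$$v_n(\eta^\star)=0,\qquad \partial_\eta v_n(\eta^\star)>0. \tag{2.5}$$
Near the saddle,
$$u_{n+1}=\beta^{-1}u_n\big(1+O(|u_n|+|v_n|)\big),\qquad v_{n+1}=\mu v_n\big(1+O(|u_n|+|v_n|)\big).$$
While a complex orbit stays in a small bidisc, $|u_n|$ decreases and $|v_n|$ increases geometrically, so $\sum(|u_n|+|v_n|)$ is small. Hence $\beta^n|u_n|$ and $\mu^{-n}|v_n|$ vary by a factor of at most $2$. By (2.5), the orbit stays in the bidisc from a fixed time until time $k$, provided $\mu^k|\eta-\eta^\star|$ is small. This gives the boundedness in (i).

Let $Z_k(w)$ be the $z$-coordinate of $\sigma_k$. At $\eta^\star$, the quantities $\beta^ku_k$ and $\mu^{-k}\partial_\eta v_k$ are partial products of convergent infinite products, so they have positive limits. We can therefore choose $C_1,C_2$ such that $Z_k'(0)\to1$ and $\beta^ku_k(\eta^\star)\to C_2U(0)$.

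Fix $i$. At time $k-i$ the $z$-coordinate is
$$Z_{k-i}(\mu^{-i}w)=\beta+\mu^{-i}w+O(\mu^{-2i})+o(1)\qquad(k\to\infty),$$
with the $O$-constant independent of $i$. During the remaining $i$ steps, $K\to1$. So every limit point of $Z_k(w)$ has the form $\Pi(w+O(\mu^{-i}))$. As $i$ is arbitrary, $Z_k\to\Pi$. By (2.1) and (2.3), every limit point of $\beta^ku_k$ then has the form
$$\big(C_2U(0)+O(\mu^{-i})\big)\,U(w)/U(\mu^{-i}w).$$
Letting $i\to\infty$ and applying Vitali's theorem proves (i).

For (ii), take $\epsilon$ so small that $0<S(w_0)<\bar\sigma$. The orbit of $(0,S(w_0))$ under (2.1) tends to $(0,0)$. Near that point, $|\sigma_{n+1}|\le|\sigma_n|/2$ and $|u_{n+1}|\le|u_n|(1+|\sigma_n|)$. Continuity now gives the stated limits and bounds. Finally, pass to the limit in $r-t^\star=u_k\prod_{n\ge0}(1-\sigma_{k+n})$ to obtain (2.4). □

The next lemma handles $\kappa\ne2$. Its last step adapts Lie's classification of vector fields on a line, which also underlies Casale's approach [5] to Ritt's theorem.

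**Lemma 3.** *If $\kappa\neq2$, then $\Xi$ is not DA.*

*Proof.* **Step 1: a second symmetry.** Put $\zeta_1=-\beta$ and $\zeta_{i+1}=\sqrt{\zeta_i+\kappa}$, taking the root with nonnegative real part. Since $\kappa\ne2$, we have $\zeta_2^2=\beta(\beta-2)\neq0$. The later $\zeta_i$ lie in the open right half-plane and tend to $\beta$ by the Schwarz lemma.

For large $i$, write $\zeta_i=\Pi(w')$ with $w'$ small and nonzero, and set $w_1=\mu^iw'$. Then $\Pi(w_1)=\beta$. Also $\Pi'(w_1)\ne0$, because no $\zeta_j$ vanishes. So there is a local biholomorphism $\chi$ with
$$\chi(0)=w_1\neq0,\qquad \Pi\circ\chi=\Pi.$$
For small $w>0$, it follows that $\chi(w)\in W$ and
$$\Xi(\chi(w))=\chi'(w)\,\Xi(w). \tag{2.6}$$

**Step 2: the minimal equation is invariant.** Suppose that $\Xi$ is DA. Define $y_0=w$ and $y_{i+1}=\Xi\,y_i'$ on $W$. Let $n\ge1$ be minimal such that $y_0,\dots,y_n$ are algebraically dependent. Their relations are generated by one irreducible polynomial $E(Y_0,\dots,Y_n)$.

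If $n=1$, then $\Xi$ is algebraic. By (2.3), its Puiseux series at $0$ is a single term $Cw^\alpha$ with $\alpha>0$. Thus $|\Xi|=|C||w|^\alpha$ on $W$, which contradicts (2.6) as $w\downarrow0$. So $n\ge2$.

Give $Y_i$ degree $1$ and weight $i$. By (2.3), $y_i(\mu w)=\mu2^{-i}y_i(w)$. Hence $E$ is an eigenvector of the substitution $Y_i\mapsto\mu2^{-i}Y_i$, which multiplies a monomial by $\mu^{\rm degree}2^{-\rm weight}$.

Let $\mathfrak D=\sum Y_{i+1}\partial/\partial Y_i$, and let $\hat\chi$ be the substitution $Y_i\mapsto\mathfrak D^i\chi(Y_0)$. It preserves weight. By (2.6), the series $E\circ\hat\chi$ vanishes at $y(w)=(y_0(w),\dots,y_n(w))$ for small $w>0$.

Split this series into eigencomponents $E_\nu$. The weight is bounded, so each $E_\nu$ is a polynomial, and only finitely many eigenvalues $\nu$ lie below any bound. Evaluation at $\mu^{-k}w$ gives the absolutely convergent sums
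$$\sum_\nu\nu^{-k}E_\nu(y(w))=0\qquad(k\ge0).$$
Letting $k\to\infty$ shows successively that every $E_\nu(y(w))$ vanishes. So $E$ divides each $E_\nu$. The quotient has weight zero and is an eigenvector, so it is a monomial in $Y_0$. Therefore
$$E\circ\hat\chi=m(Y_0)\,E$$
for a power series $m$. Here $m(0)\ne0$, since otherwise $Y_0-w_1$ would divide $E$.

Let $P$ be a part of $E$ of fixed weight that involves $Y_n$. Then $P\circ\hat\chi=mP$. Since $E$ is an eigenvector, $P$ is also homogeneous in degree.

**Step 3: $\chi$ is affine.** For a formal power series $X(y)$, put
$$L_X=\sum_i\big(\mathfrak D^iX(Y_0)\big)\frac{\partial}{\partial Y_i}.$$
This is the prolongation of the vector field $X\,d/dy$. The series $X$ with $L_XP\in\mathbb C[[Y_0]]\,P$ form a Lie algebra $\mathfrak g$. Since $L_{y^i}$ changes degrees by $i-1$, the algebra $\mathfrak g$ contains every monomial occurring in one of its elements. If $y^i\in\mathfrak g$, then $L_{y^i}P$ is a constant multiple of $Y_0^{i-1}P$, and is zero when $i=0$.

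Prolongation commutes with changes of coordinate. So if $X$ is a polynomial with $L_XP\in\mathbb CP$, then $P\circ\hat\chi=mP$ gives $X(\chi)/\chi'\in\mathfrak g$. By homogeneity we may take $X=y$, and we get $\chi/\chi'\in\mathfrak g$. This series has a nonzero constant term. Hence $1\in\mathfrak g$, and $P$ does not involve $Y_0$. Taking $X=1$ now gives $1/\chi'\in\mathfrak g$.

Suppose that $y^i\in\mathfrak g$ for some $i\ge3$. Brackets with $1$ give $y^2,y^3\in\mathfrak g$, and these generate all higher powers. Setting $Y_0=0$ in $L_{y^n}P$ then yields $n!\,Y_1^n\,\partial P/\partial Y_n=0$, which is false.

Thus $\chi/\chi'$ and $1/\chi'$ are polynomials, and $\chi$ is rational. It has no finite pole, because $\Pi\circ\chi=\Pi$ and $\Pi$ is a nonconstant entire function. So both $\chi'$ and $1/\chi'$ are polynomials, and $\chi(w)=w_1+\gamma w$ with $\gamma\ne0$. Consequently
$$\Pi(\mu w_1+\gamma w)=p\big(\Pi(\chi(w/\mu))\big)=\Pi(w)=\Pi(w_1+\gamma w).$$
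So $\Pi$ has the period $(\mu-1)w_1\ne0$. This is impossible for a nonconstant entire function of order less than $1$. □

For $\kappa=2$ we have $\Xi=2\sqrt w$, and the obstruction lies in a smaller term. We detect it by an argument of the type introduced by Hölder and Ostrowski (see [15]).

**Lemma 4.** *Let $\varphi$ be meromorphic on $\mathbb C$ and $2\pi i$-periodic, with pole set exactly $2\pi i\mathbb Z$. Assume $\varphi(\theta)=O(e^{-\operatorname{Re}\theta})$ as $\operatorname{Re}\theta\to\infty$. Then*
$$A(\theta)=\sum_{j\ge0}\varphi(2^j\theta)\qquad(\operatorname{Re}\theta>0)$$
*and its derivatives are algebraically independent over the field $\mathcal M$ of meromorphic functions on $\mathbb C$.*

*Proof.* Suppose that $A,\dots,A^{(n)}$ are dependent. Order monomials by degree and then lexicographically. There is a unique monic relation $\sum c_\gamma(\theta)Y^\gamma$ with least leading monomial $Y^\alpha$. Since $A$ is periodic, uniqueness makes every $c_\gamma$ periodic.

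We have $A^{(l)}(2\theta)=2^{-l}(A^{(l)}(\theta)-\varphi^{(l)}(\theta))$. Write $\operatorname{wt}\gamma=\sum l\gamma_l$. Uniqueness gives
$$\sum_\gamma c_\gamma(2\theta)\,2^{\operatorname{wt}\alpha-\operatorname{wt}\gamma}\prod_l\big(Y_l-\varphi^{(l)}\big)^{\gamma_l}=\sum_\gamma c_\gamma(\theta)Y^\gamma.$$
In top degree, $c_\gamma(2\theta)=2^{\operatorname{wt}\gamma-\operatorname{wt}\alpha}c_\gamma(\theta)$. The Laurent expansion at $0$ and periodicity force these coefficients to be constant, and to vanish unless $\operatorname{wt}\gamma=\operatorname{wt}\alpha$.

Choose $l$ with $\alpha_l>0$, and let $h$ be the coefficient of $Y^\alpha/Y_l$. Comparing the coefficients of that monomial gives
$$2^lh(2\theta)-h(\theta)=\alpha_l\,\varphi^{(l)}(\theta).$$
Let $Z$ be the finite set of poles of $h$ on the circle $i\mathbb R/2\pi i\mathbb Z$. This equation shows that $0\in Z$, and then that $Z$ contains its preimage under doubling. That preimage has $2|Z|$ points, a contradiction. □

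We can now prove the converse of the majorant principle.

**Theorem 5.** *Assume (H). The function $\eta\mapsto t^\star(\eta)$ is DA on some subinterval of $(0,\eta^\star)$ if and only if $\omega'=\ell$ and $\omega$ is DA.*

*Proof.* Let $f''=\ell$ with $f(r)=f'(r)=0$, and put $\rho=f'+1-\omega$. Then $\rho(r)=0$ and $\rho'=\ell-\omega'$. By (1.3),
$$f(t_{n+1})-f(t_n)=f'(t_n)s_n+(1-\omega(t_{n+1}))s_{n+1}.$$
Summation gives
$$f(t^\star)=f(0)+f'(0)\eta+\sum_{n\ge1}\rho(t_n)s_n. \tag{2.7}$$
If $\omega'=\ell$, then $\rho=0$, and (2.7) reads $\eta=t^\star-\int_0^{t^\star}\omega$. In this case $t^\star$ is DA exactly when $\omega$ is.

Now suppose that $\omega'\not\equiv\ell$ and that $t^\star$ is DA. By Lemma 1, its equation holds on all of $(0,\eta^\star)$. We use the following observation.

(∗) If $y$ is DA and functions $a_k+b_ky(c_k+d_kw)$, with $b_kd_k\ne0$, converge locally uniformly on a disc, then their limit is DA.

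Indeed, these functions satisfy equations of bounded order and degree. Normalize the coefficient vectors to have length $1$ and pass to a convergent subsequence.

If $\kappa\ne2$, then (∗) and (2.4) contradict Lemma 3.

Let $\kappa=2$, so that $\beta=2$ and $\mu=4$. With $\theta=\sqrt w$,
$$\Pi=2\cosh\theta,\qquad U=2\theta\coth(\theta/2),\qquad S=\frac1{1+\cosh\theta}.$$
Here $\rho'(r)=0$ and $\rho\not\equiv0$. So $\rho$ has a zero at $r$ of some finite order $M-1\ge2$. Put
$$h(w)=U^MS=(2\theta)^M\varphi(\theta),\qquad \varphi(\theta)=\frac{\coth^{M-2}(\theta/2)}{2\sinh^2(\theta/2)}.$$
The function $h$ is meromorphic in $w$ and holomorphic at $0$, and $\varphi$ satisfies the hypotheses of Lemma 4. By Lemma 2(i), the functions
$$h_n(w)=2^{nM}\rho(t_n)s_n\big|_{\eta=\eta_n(w)}$$
are uniformly bounded on $|w|<\epsilon$ and converge to $C_3h$, where $C_3\neq0$.

Evaluate (2.7) at $\eta_k(w)$ for $w\in\Delta$, multiply by $2^{kM}$, and differentiate $M$ times in $w$. The affine terms disappear. For $j<0$, the term with $n=k+j$ becomes $2^{jM}h_{k+j}^{(M)}(4^jw)$, which is $O(2^{jM})$ locally uniformly. For $j\ge0$, Lemma 2(ii) shows that the term before differentiation is $O(2^{-j})$ and tends to $C_3(2\theta)^M\varphi(2^j\theta)$. Therefore
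$$2^{kM}\frac{d^M}{dw^M}f\big(t^\star(\eta_k(w))\big)\longrightarrow C_3\left[\frac{d^M}{dw^M}\big((2\theta)^MA(\theta)\big)+\sum_{j<0}2^{jM}h^{(M)}(4^jw)\right]. \tag{2.8}$$

Since $r-t^\star=O(2^{-k})$ on $\Delta$, the limit is unchanged if $f$ is replaced by its Taylor polynomial $f_0$ of degree $M$ at $r$. The function $(f_0\circ t^\star)^{(M)}$ is DA. By (∗), the right side of (2.8) is DA in $w$, and hence in $\theta$.

The last sum in (2.8) belongs to $\mathcal M$. The first term is a nonzero linear differential operator, with coefficients rational in $\theta$, applied to $A$. So $A$ and its derivatives are algebraically dependent over $\mathcal M$. This contradicts Lemma 4. □

**Corollary 6.** *Let $\ell(t)=c+at$ with $a>0$ and $c\ge0$. Among all $\omega$ satisfying (H), the Huang–Gutiérrez choice $\omega(t)=ct+at^2/2$ is the only one for which $t^\star$ is DA. In particular, the limit of (1.5) is not DA for any $b>0$.*

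**Remark 7.** Apply (2.4) on an interval $[w_0/\mu,w_0]$, where $\Xi$ is positive. As $\eta\uparrow\eta^\star$, this gives
$$r-t^\star(\eta)\asymp(\eta^\star-\eta)^{\log\beta/\log(2\beta)}.$$
The square root familiar from Kantorovich's theorem thus appears exactly when $\omega'(r)=\ell(r)$. □

## 3. THE SEMILOCAL CONVERGENCE CRITERION

The threshold $\eta^\star$ of (1.5) is described by an invariant curve of a rational map. We first prove a general result on such curves.

**Theorem 8.** *Let $\Phi$ be a dominant rational self-map of $\mathbb C^2$. Assume that there are pairwise distinct irreducible curves $C_k$ $(k\in\mathbb Z)$ such that $\Phi$ maps $C_k$ dominantly to $C_{k+1}$, and that the Jacobian of $\Phi$ vanishes on $C_0$. Let $\psi$ be holomorphic on a disc, and suppose that $\Phi$ maps a nonempty open piece of its graph $\Gamma$ into $\Gamma$. If $\psi$ is DA, then it is algebraic.*

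*Proof.* Suppose that the minimal equation $E=0$ of $\psi$ has order $n\ge1$, with $E$ irreducible. Let $J^N$ be the variety of $N$-jets of smooth curves in the plane. Let $V_N\subset J^N$ be the Zariski closure of the jets of $\Gamma$. It is irreducible, equals $J^N$ for $N<n$, and has dimension $n+1$ for $N\ge n$.

Put $V=V_n$. Call a point of $V$ *regular* if its tangent is not vertical and $\partial E/\partial y^{(n)}\ne0$ there. A unique solution passes through each regular point. Its higher derivatives are given by the same rational formulas as those of $\psi$, so its $N$-jets lie in $V_N$.

Choose a nonempty Zariski open set $O\subset\mathbb C^2$ over which the fibers $V(x)$ have pure dimension $n-1$ and a constant number of irreducible components. Suppose that an iterate $\Psi$ of $\Phi$ is locally biholomorphic at $x$, and that $x,\Psi(x)\in O$. Its action on jets maps $V(x)$ isomorphically onto a closed subset of $V(\Psi(x))$, by the invariance of $\Gamma$. Counting components gives
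$$\Psi_*V(x)=V(\Psi(x)). \tag{3.1}$$

For large $k$, both $C_{-k}$ and $C_k$ meet $O$. Take $\Psi=\Phi^{2k}$. Near a generic point of $C_{-k}$ there are local coordinates in which
$$\Psi(s,t)=(s,T)=(s,t^e),\qquad C_{-k}=\{t=0\},\qquad C_k=\{T=0\}.$$
Here $e\ge2$. Since $\Phi$ has finitely many critical curves, $e$ is independent of $k$ for large $k$.

*Case $n\ge2$.* The regular points of $V$ dominate $J^1$. After shrinking $O$, they realize all but finitely many directions at each point of $O$. Choose one over $C_k$ with direction transverse to $C_k$. The nearby solutions $s=h(T)$ fill an open piece of $V$, and their $n$-jets at $T=0$ form a set of dimension $n$.

By (3.1), the $n$-jets of the curves $s=h(t^e)$ at $t\neq0$ also fill an open piece of $V$, so they are generically regular. Put $N=en$. By continuity, the $N$-jets of these curves at $t=0$ lie in $V_N$. They determine the $n$-jets of $h$, so they form a set of dimension $n$. Their $1$-jets, however, lie on the algebraic curve
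$$\{(x,\ker d\Psi_x):x\in C_{-k}\}\subset J^1.$$
So for each large $k$, some divisor of $V_N$ dominates $C_{-k}$ and maps into a curve of the threefold $J^1$. Each such divisor lies in the proper closed set where the fiber dimension of the dominant morphism $V_N\to J^1$ jumps. There can be only finitely many, a contradiction.

*Case $n=1$.* The solutions foliate the surface $V$. The lift of $\Gamma$ is a Zariski dense leaf, so there is no rational first integral. Shrink $O$ so that $V$ is a finite unramified cover over $O$. Then $\Psi$ lifts to a dominant rational self-map of $V$ that preserves the foliation and is ramified along a curve over $C_{-k}$.

A foliation of a projective surface without a rational first integral has a birational model with the following property: the critical curves of every non-invertible dominant rational map preserving the foliation are invariant by the foliation [9, Theorems 3.1, 3.2 and Proposition 3.4]. Only finitely many curves are lost in passing to this model. Varying $k$, we obtain infinitely many invariant algebraic curves. By Jouanolou's theorem (see [9]), there is then a rational first integral, a contradiction. □

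We return to (1.5) and write $\eta^\star(a,b,c)$ for its threshold. Here $r=1/b$. Put
$$d=\ell(r)=c+\frac ab,\qquad \lambda=\frac1\beta=\frac{2d}{d+\sqrt{d^2+8bd}}.$$

**Theorem 9.** *For all $b,d>0$, the function $a\mapsto\eta^\star(a,b,d-a/b)$ is analytic on $(0,bd)$ and is not DA.*

*Proof.* Put $D=d/b$ and $\xi_n=a(1-bt_n)/b^2$. Then (1.5) reads $(\xi_{n+1},\xi_{n+2})=\Phi(\xi_n,\xi_{n+1})$, where
$$\Phi(x,y)=\left(y,\ y-\frac{(3D-2x-y)(x-y)^2}{6y}\right).$$
Define $\psi(x)=x\big(1-b\eta^\star(b^2x,b,d-bx)\big)$ on $(0,D)$. By Lemma 1, $\psi(x)$ is the only $y\in(0,x)$ for which the orbit of $(x,y)$ stays positive and tends to $0$. So the graph of $\psi$ is invariant. Near $0$ it is the stable manifold from the proof of Lemma 2. Thus $\psi$ is analytic at $0$, with $\psi(0)=0$ and $\psi'(0)=\lambda$. By (2.5), the implicit function theorem applies to $\xi_{n+1}=\psi(\xi_n)$ for large $n$, and gives analyticity on $(0,D)$.

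It suffices to show that Theorem 8 applies and that $\psi$ is not algebraic.

**Step 1: the critical orbit.** The Jacobian of $\Phi$ is $(x-y)(D-x)/y$. Take $C_0=\{x=D\}$ and start from $(D,D-s)$. By induction, $\xi_n=D-s+O(s^3)$ for $n\ge1$, and $\xi_n-\xi_{n+1}$ vanishes to order exactly $2^{n+1}-1$ in $s$. So the forward images $C_n$ are curves, and their degrees are unbounded by Bézout's theorem.

Near its fixed point $(D,D)$, the map $\Phi$ is holomorphic with finite fibers. Choose $C_{-k-1}$ to be a component of $\Phi^{-1}(C_{-k})$ through that point. All the $C_k$ are distinct, since a repetition would make the forward orbit finite.

**Step 2: $\psi$ is not algebraic.** Suppose that it is. Then $\Phi$ induces a nonconstant self-map $\phi$ of the compact Riemann surface of $\psi$. This map has a fixed point of multiplier $\lambda\in(0,1)$, so the surface is a sphere. The coordinate functions $X$ and $Y=X\circ\phi$, together with $Z=Y\circ\phi$, satisfy
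$$6Y(Y-Z)=(3D-2X-Y)(X-Y)^2. \tag{3.2}$$
The points of a generic fiber of $\phi$ give distinct roots $X$ of this cubic. Hence $\deg\phi\le3$.

Let $m_0,m_1,m_2$ be the pole orders of $X,Y,Z$ at a point, counting zeros negatively. From (3.2):

1. If $m_0>\max(m_1,0)$, then $m_2=3m_0-m_1>\max(2m_1,0)$.
2. If $m_1>\max(m_0,0)$, then $m_2=2m_1$.
3. If $m_0=m_1>0$, then $m_2=2m_1$, unless $Y/X$ tends to $1$ or $-2$.

Let $\deg\phi=1$, say $\phi(w)=\lambda w$. If $X$ had a finite pole, the last pole in its forward orbit would violate rule 1. So $X$ is a polynomial, and rule 3 fails at infinity.

Let $\deg\phi\ge2$, and let $B$ be the set of poles of $X$ at which $m_1<2m_0$. At a preimage of a point of $B$ we have $m_1>0$ and $m_2<2m_1$, so rules 1 and 2 force $m_0=m_1$. Thus $\phi^{-1}(B)\subset B$. Since $B$ is finite, $\phi$ permutes $B$ and is totally ramified on it. Then $m_0(v)=m_1(v)=(\deg\phi)\,m_0(\phi(v))$ on $B$, which is impossible around a cycle. Therefore
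$$m_1\ge2m_0\quad\text{at every pole of }X. \tag{3.3}$$

If $\deg\phi=3$, summing the roots of (3.2) gives $\sum_{\phi(v)=w}X(v)=\frac32(D+X(w))$. As $w$ approaches a pole of $X$, the left side is $O(|X(w)|^{1/2})$ by (3.3). This is a contradiction.

If $\deg\phi=2$, then $\deg Y=2\deg X$. By (3.3), $Y$ has exactly the poles of $X$, with doubled orders. These poles form a finite totally invariant set. So each is fixed by the involution $\iota$ that exchanges the sheets of $\phi$. Put $P=X-D$, $\tilde P=P\circ\iota$ and $Q=Y-D$. Subtracting the two instances of (3.2) and dividing by $P-\tilde P$ gives
$$3Q(P+\tilde P)=2(P^2+P\tilde P+\tilde P^2).$$
Comparison of pole orders shows that $P+\tilde P$ is a constant $\gamma$. So $3\gamma Q=2(P^2-\gamma P+\gamma^2)$, and $\gamma\ne0$. The quadratic map $P\mapsto Q$ has the fixed points $\gamma/2$ and $2\gamma$, with multipliers $0$ and $2$. This contradicts $\psi'(0)=\lambda$. □

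Although the threshold has no closed form, it has a simple explicit lower bound.

**Proposition 10.** *Let $a,b>0$ and $c\ge0$. The value $\eta>0$ is admissible for (1.5) if*
$$b\eta\le(1-\lambda)\left(1+\frac{\lambda(2+\lambda)}{3(2-\lambda^2)}\cdot\frac a{a+bc}\right). \tag{3.4}$$

*Proof.* Recall that $\bar\sigma=1-\lambda$, and put
$$y_n=\frac{a(1-bt_n)}{a+bc},\qquad e_n=\frac{(2+\lambda)\,y_n}{3(2-\lambda^2)}\le1.$$
Then
$$\sigma_{n+1}=\big(1-y_n(1-\sigma_n/3)\big)q(\sigma_n),\qquad e_{n+1}=e_n(1-\sigma_n).$$
We show by induction that $\sigma_n\le\bar\sigma(1+\lambda e_n)$. This bound is less than $1$, so it implies admissibility. For $n=0$ it is (3.4).

Decreasing $\sigma_n$ decreases $\sigma_{n+1}$ and increases $e_{n+1}$. So we may assume $\sigma_n=\bar\sigma(1+\lambda e)$, where $e=e_n$. Then
$$1-\sigma_n=\lambda(1-\bar\sigma e),\qquad q(\sigma_n)=\bar\sigma\,\frac{(1+\lambda e)^2}{(1-\bar\sigma e)^2},\qquad y_n\Big(1-\frac{\sigma_n}3\Big)\ge(2-\lambda^2)e-\bar\sigma\lambda e^2.$$
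It therefore suffices that
$$\big(1-(2-\lambda^2)e+\bar\sigma\lambda e^2\big)(1+\lambda e)^2\le(1-\bar\sigma e)^2+\lambda^2e(1-\bar\sigma e)^3.$$
The right side minus the left side equals
$$\big(\bar\sigma^2+\lambda(1+\bar\sigma+\bar\sigma^2)\big)e^2+\lambda^2(1+2\bar\sigma^2)e^3-\lambda^2\bar\sigma(\bar\sigma^2+\lambda)e^4,$$
which is nonnegative for $0\le e\le1$. □

**Remark 11.** The recurrent function criterion of [1, Lemma 1] includes the condition $\eta\le\delta_3$, in the notation of that paper. This condition is equivalent to $b\eta<1$ and $2(1-b\eta)^2\ge d\eta$, that is, to $b\eta\le1-\lambda$. Hence (3.4) is strictly weaker for every $a>0$. By Theorem 9, no further refinement given by a closed formula can be exact for all parameters. □

**Example 12.** Take $a=b=2$ and $c=1.9$, as in [1, Example 9]. Then $d=2.9$ and $\lambda\approx0.56292$.

*Comparison Table 1*

| Condition | Bound on $\eta$ |
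|---|---|
| Argyros–Hilout [1, Lemma 1] | 0.2185 |
| Huang–Gutiérrez (1.4) | 0.2278 |
| Condition (3.4) | 0.2400 |
| Exact threshold of (1.5) | between 0.242 and 0.244 |

For $\eta=0.242$ we get $\sigma_1\approx0.4534$ and $\bar\sigma(1+\lambda e_1)\approx0.4593$, so the induction of Proposition 10 starts at $n=1$. For $\eta=0.244$ we get $\sigma_4\approx1.18$, so this value is not admissible. □
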